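# Action-Dependent Rollouts under Unknown Coordination Graphs of Bounded Treewidth: Polynomial Time and √T Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy iteration with sparse action dependencies reaches a global optimum, provided that the dependencies are built from a known coordination graph (CG). We ask whether a team can learn efficiently when the CG is unknown. Finding the graph first is problematic: identifying it can force regret of order $T^{2/3}$, and fitting a forest to given data is NP-hard. We show that it is enough for a CG of small treewidth to exist. We consider episodic problems with tabular states or known linear features. At each state, the reward and the transition probabilities are sums of interactions among at most $p$ agents, on an unknown graph of unknown treewidth $w$. From the team reward alone, a centralized learner that knows $p$ achieves $\tilde O(\sqrt T)$ regret, with a coefficient that is polynomial for fixed $p$ and independent of $w$. It runs in polynomial time for fixed $p$ and $w$. Both guarantees hold with high probability. The proof rests on an interpolation identity, which expresses the interaction features of any joint action through polynomially many rollouts of an action-dependent policy, each nearly as good as that action.

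## 1 INTRODUCTION

A team of $n$ agents with $q$ actions each has $q^n$ joint actions, so cooperative multi-agent reinforcement learning (MARL) must exploit structure. A coordination graph (CG) [Guestrin et al., 2002] records which agents interact in the value function. Ding et al. [2026] turn a CG of treewidth $w$ into an action dependency graph (ADG) in which each agent observes at most $w$ others. They prove that policy iteration under this ADG reaches a global optimum.

Their algorithm takes the model and the CG as input, and they name unknown coordination topology as the next problem. Amin et al. [2011] raised the same problem for contextual bandits with graphical payoffs. The difficulty is computational. A learner can treat every pair of agents as a possible edge and obtain $\sqrt T$ regret from linear bandit methods. But its estimates are then dense, and maximizing dense pairwise functions is NP-hard. Alternatively, it can explore uniformly until the important edges are visible, which leads to $T^{2/3}$ regret.

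We obtain $\sqrt T$ regret and polynomial time together, without ever selecting a graph. The starting point is the device with which Ding et al. define local optimality: fix the actions of a few agents, and let an action-dependent policy generate the rest. They use such rollouts to improve a policy. We show that, if the remaining agents anticipate the fixed actions, the rollouts also form an exploration basis for the near-optimal joint actions. This basis covers every interaction, including those absent from the CG. The compatible ADG appears only in the proof.

The paper makes three contributions. Here $p$ bounds the number of agents in one interaction, so $p=2$ gives ordinary CGs.

(i) We prove an interpolation identity (Theorem 4.3). If the objective has a pairwise CG of treewidth $w$, the value of any pairwise function at any joint action is a signed sum of its values at $2n^2+1$ rollouts, each fixing at most $2w+2$ agents.

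(ii) We give an optimistic planner that sees only $p$ and confidence intervals for individual joint actions (Theorem 5.1). It returns an action whose suboptimality is at most $n^{O(p)}$ times the width of that action's own interval. Its answer is correct whenever the intervals are valid. With high probability it takes $(nq)^{O(p(w+1))}$ time, up to precision factors, where $w$ is the least treewidth consistent with the intervals.

(iii) We prove $\tilde O(\sqrt T)$ regret in polynomial time, for fixed $p$ and $w$, in episodic tabular and linear MDPs whose rewards and transitions decompose over unknown, state-dependent CGs (Theorem 5.3). For interactions of bounded order, this also answers the question of Amin et al.

The learner is centralized, and its polynomial factors are large. The results are theoretical, and we report no experiments.

## 2 RELATED WORK

**Action-dependent policy.** Bertsekas [2021] unfolds a joint decision into a sequence of individual ones. Ding et al. [2026] show that the dependencies given by a chordal completion of the CG suffice for global optimality. Lemma A.2 below is the variable elimination argument behind their theorem. Our identity extends that telescoping argument to higher order, and to functions that do not decompose over the CG. Lowering the order of a cost function by taking differences of partial solutions also appears in work on quadratic shortest paths [Çela et al., 2023].

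**Coordination graph.** Amin et al. [2011] obtain $\tilde O(T^{2/3})$ regret from the team reward when the graph is known. Bargiacchi et al. [2018] use a known graph and observed local rewards. Wang et al. [2022] and Yang et al. [2022] learn sparse CGs without regret guarantees. Rosenberg and Mansour [2021] obtain $\sqrt T$ regret in factored MDPs with unknown structure. Their model differs from ours, and they assume a planning oracle and observe each reward factor. Chechetka and Guestrin [2007] learn thin junction trees from independent samples by testing small sets of variables.

**Optimism in large action spaces.** Efficient $\sqrt T$ algorithms for linear bandits [Dani et al., 2008, Zhu et al., 2022] use an oracle that maximizes arbitrary linear functions of the features. Variable elimination supplies this oracle for a known CG. For an unknown CG it would have to solve Max-Cut. Our rollouts play the role of a barycentric spanner [Awerbuch and Kleinberg, 2008], and weighting a spanner by suboptimality follows Zhu et al. Playing an uncertain action met during planning goes back to Amin et al.

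We also use the hierarchy of Sherali and Adams [1990]. It is exact at bounded treewidth [Wainwright and Jordan, 2004] and needs no tree decomposition as input, a fact exploited for approximation by Romero et al. [2021]. Those results assume a known objective. Our passage from the planner to regret follows Jin et al. [2020].

## 3 PRELIMINARY

We use an episodic multi-agent MDP with agents $\mathcal N=\{1,\dots,n\}$, a finite state space $\mathcal S$, joint actions $\mathcal A=\{0,\dots,q-1\}^n$ with $q\ge2$, and horizon $H$. At step $h$ the team observes the state $s$ and plays $a$. It receives one reward in $[0,1/H]$ with mean $r_h(s,a)$. If $h<H$, it moves to $s'\sim P_h(\cdot|s,a)$. For $V:\mathcal S\to\mathbb R$, set

$$Q_h^V(s,a)=r_h(s,a)+\sum_{s'}P_h(s'|s,a)V(s'),$$

with $Q_H^V=r_H$. The value functions $V_h^\pi$, $Q_h^\pi$ and $V_h^*$ are defined as usual. In episode $t$ the learner follows a policy $\pi^t$ from an arbitrary initial state $s_1^t$. Its regret is

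$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(V_1^*(s_1^t)-V_1^{\pi^t}(s_1^t)\big).$$

### 3.1 COORDINATION GRAPH

Fix an interaction order $p$ with $2\le p\le n$.

**Definition 3.1** (Coordination Graph)**.** A graph $G$ on $\mathcal N$ is a CG of $f:\mathcal A\to\mathbb R$ if $f(a)=\sum_C f_C(a_C)$, where $C$ ranges over cliques of $G$ with at most $p$ vertices.

**Assumption 3.2.**

(a) For every $(h,s)$, some graph of treewidth at most $w$ is a common CG of $r_h(s,\cdot)$ and, if $h<H$, of all the functions $P_h(s'|s,\cdot)$.

(b) The learner has an efficiently computable map $\psi:\mathcal S\times\mathcal A\to\mathbb Q^d$ and an integer $L\ge1$ with $\|\psi\|_2\le L$. For every $h$ and every $V:\mathcal S\to[0,1]$, we have $Q_h^V=\langle\psi,\theta\rangle$ for some $\theta$ with $\|\theta\|_2\le1$.

The learner knows $p$. It does not know the rewards, the transitions, the graphs or $w$.

Part (b) is the linear MDP condition, and it permits exponentially many states. For tabular states it follows from (a), with $d\le|\mathcal S|(nq+1)^p$ and $L=2^{p+1}d$. To see this, use one indicator for each state and each assignment to at most $p$ agents. Inclusion–exclusion represents $Q_h^V$ with coefficients of magnitude at most $2^{p+1}$, and we then rescale.

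Ding et al. place their hypothesis on the functions $Q^\pi$. Apart from a degenerate case, such a hypothesis implies (a). A similar link between $Q^\pi$-realizability and linear MDPs was found by Weisz et al. [2023].

**Proposition 3.3** (Proof in Appendix D)**.** *Suppose that at each step there is at most one state in which all joint actions are optimal. Suppose that $Q_h^\pi(s,\cdot)$ has a CG of treewidth at most $w$ for every randomized Markov policy $\pi$ and every $(h,s)$. The graph may depend on $\pi$, $h$ and $s$. Then Assumption 3.2(a) holds.*

The second hypothesis holds, in particular, if one graph of treewidth at most $w$ serves all deterministic Markov policies, because randomized policies average their Q-functions.

### 3.2 NOTATIONS

A *context* $c$ assigns actions to a set of $|c|$ agents. For $U\subseteq\mathcal N$, the restriction $a_U$ is a context. The indicator $\mathbf 1_c(a)$ equals one if $a$ extends $c$.

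Let $\mathcal F_k$ be the span of the $\mathbf 1_c$ with $|c|\le k$, and let $\phi(a)=(\mathbf 1_c(a))_{|c|\le p}$. Let $\mathcal B_k$ be the set of joint actions with at most $k$ nonzero coordinates. By inclusion–exclusion, a function in $\mathcal F_k$ is determined by its values on $\mathcal B_k$, and $\dim\mathcal F_k=|\mathcal B_k|$.

For an objective $f$, write

$$f^*=\max_af(a),\qquad \Delta(a)=f^*-f(a),\qquad v(c)=\max\{f(a):a\text{ extends }c\}.$$

We use the constants

$$M=\sum_{j=0}^p2^j\binom nj,\qquad K=13M^2 .$$

Thus $M\ge2n^2+1$, with equality for $p=2$. Finally, $[m]=\{1,\dots,m\}$, and $\partial D$ is the set of vertices outside $D$ that have a neighbor in $D$.

## 4 ROLLOUTS WITH INTERPOLATION GUARANTEE

### 4.1 COORDINATION POLYMATRIX GAME

The natural plan is to recover a CG and then build a compatible ADG. It meets two obstacles, already with one state, $H=1$ and $p=q=2$. For the first, let $0<\eta\le1/4$, and consider two three-agent games with Bernoulli rewards of mean

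$$f_j(a)=\tfrac14+\tfrac14\mathbf 1[a_1=a_2]+\eta\,\mathbf 1[a_3=a_j],\qquad j\in\{1,2\}. \tag{1}$$

**Proposition 4.1** (Proof in Appendix D)**.**

*(i) A learner that names $j$ correctly with probability at least $3/4$ in both games (1) has expected regret at least $3/(128\eta^2)$ in each.*

*(ii) Given values at a list of binary joint actions, it is NP-hard to decide whether a function with a forest CG takes these values.*

Take $\eta=T^{-1/3}$. A persistent mistake by agent 3 costs $T^{2/3}$, and identifying its neighbor costs $\Omega(T^{2/3})$. The reason is that the two candidate edges coincide on all good joint actions. We therefore aim to learn the objective accurately on good actions only.

### 4.2 ACTION-DEPENDENT ROLLOUTS

**Definition 4.2** (Rollout)**.** Fix $f$, a context $c$ and a tolerance $\tau\ge0$. Visit the unassigned agents in a fixed order. If $c'$ is the current context, the *loss* of action $z$ for agent $i$ is

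$$\lambda(z)=v(c')-v(c'\cup\{i\mapsto z\})\ge0 .$$

For $\tau>0$, the agent chooses among the actions with $\lambda(z)\le\tau/n$, with probability proportional to $(nq)^{-n\lambda(z)/\tau}$. For $\tau=0$, it chooses the smallest action of zero loss. The resulting joint action is the rollout $y^\tau(c)$.

We couple all rollouts through independent uniform variables $\xi_1,\dots,\xi_n$. Agent $i$ always samples by applying its inverse distribution function to $\xi_i$. Summing the losses gives

$$f(y^\tau(c))\ge v(c)-\tau,\qquad\text{so}\qquad\Delta(y^\tau(a_U))\le\Delta(a)+\tau. \tag{2}$$

This resembles the rollout $\pi_{\mathcal N,C}$ of Ding et al. The difference is that each agent takes account of all fixed actions, including those of later agents. This is what makes (2) hold. The definition involves no graph.

### 4.3 INTERPOLATION GUARANTEE

**Theorem 4.3** (Interpolation by Rollouts, proof in Appendix A)**.** *Let $f$ have a CG $G$ of treewidth at most $w$. There are sets $U_1,\dots,U_M$ of at most $p(w+1)$ agents and signs $\sigma_1,\dots,\sigma_M\in\{\pm1\}$, depending only on $G$ and $p$, such that*

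$$g(a)=\sum_{m=1}^M\sigma_m\,g\big(y^\tau(a_{U_m})\big) \tag{3}$$

*for every $g\in\mathcal F_p$, every $a\in\mathcal A$, every $\tau\ge0$ and every value of $\xi$.*

*Proof Sketch.* Fix the agents to their actions in $a$ one at a time, in the order of a compatible ADG. Fixing agent $j$ changes the rollout only on a block containing $j$. Among the agents fixed earlier, the change depends only on the parents of $j$. Its effect on $g$ is a function of order $p-1$ of the actions outside the block. We apply the same argument to that function. □

The function $g$ need not decompose over $G$, so it can be a dense estimation error. This gives an optimality test that stays valid when the assumed CG is wrong.

**Corollary 4.4.** *Let $f$ be as in Theorem 4.3, let $Q\in\mathcal F_p$, and let $\varepsilon\ge0$. Suppose that $|Q(y)-f(y)|\le(\Delta(y)+\varepsilon)/M$ for every $y=y^0(c)$ with $|c|\le p(w+1)$. Then $Q(y^0(\varnothing))\ge\max Q-2\varepsilon$.*

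*Proof.* Apply (3) to $Q-f$ and use (2). This gives $Q(a)\le f(a)+\Delta(a)+\varepsilon=f^*+\varepsilon$ for all $a$. Also $Q(y^0(\varnothing))\ge f^*-\varepsilon$. □

The permitted error grows with $\Delta(y)$. Bad actions thus need only coarse estimates, which is what $\sqrt T$ regret requires.

## 5 LEARNING WITHOUT THE COORDINATION GRAPH

### 5.1 OPTIMISTIC PLANNING FROM CONFIDENCE INTERVALS

Suppose that each $x\in\mathcal A$ has a fixed rational interval $[\ell(x),u(x)]$, which the planner can query. Its width $b(x)=u(x)-\ell(x)$ is at least a known $\varepsilon\in(0,1]$. Call $f\in\mathcal F_p$ *consistent* if $0\le f\le1$ and $\ell\le f\le u$. Queries are computations, and use no interaction with the environment.

The planner keeps a list $X\supseteq\mathcal B_p$ of queried actions. For $\alpha\in\mathbb R^X$, put $\Phi\alpha=\sum_x\alpha_x\phi(x)$ and

$$\mathrm{lo}(\alpha)=\sum_x\min\{\alpha_x\ell(x),\alpha_xu(x)\},\qquad \mathrm{up}(\alpha)=\sum_x\max\{\alpha_x\ell(x),\alpha_xu(x)\}.$$

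For $k\ge p$, the Sherali–Adams polytope $\mathrm{SA}_k$ consists of the linear functionals $\mu$ on $\mathcal F_k$ with $\mu(1)=1$ and $\mu(\mathbf 1_c)\ge0$ for all $|c|\le k$.

We use two linear programs. The first estimates the value of a context $c$ of any size:

$$\hat v_X(c)=\max\big\{\mathrm{lo}(\alpha):\ \mu\in\mathrm{SA}_k,\ \ \Phi\alpha=\mu(\phi),\ \ \mu(\mathbf 1_{i\mapsto c_i})=1\text{ for all }i\text{ assigned by }c\big\}. \tag{4}$$

The second certifies an upper bound on the optimum. Its variables are $\zeta\in\mathbb R$ and, for each $|c|\le k$, a number $\zeta_c$ and a vector $\alpha^c\in\mathbb R^X$. It minimizes $\zeta$ subject to

$$\zeta_c\ge\mathrm{up}(\alpha^c),\qquad\sum_c\mathbf 1_c(a)\,\Phi\alpha^c=\phi(a),\qquad\sum_c\zeta_c\mathbf 1_c(a)=\zeta\qquad\text{for all }a. \tag{5}$$

Let $\mathrm{UB}_X$ be the smaller of $1$ and the value of (5). The equalities in (5) are identities in $\mathcal F_k$, so it suffices to impose them on $\mathcal B_k$. Both programs have size polynomial in $|X|$ and $(nq)^k$.

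Given $\delta\in(0,1)$, set

$$R=\Big\lceil24Mnq\Big(6n|\mathcal B_p|\ln q+\ln\frac{\log_2(2/\varepsilon)}{\delta}\Big)\Big\rceil .$$

**Algorithm 1** Optimistic Planning by Rollouts

For $k=p,p+1,\dots,n$:

1. Set $X\leftarrow\mathcal B_p$.
2. For $\tau=1,\frac12,\frac14,\dots$, as long as $\tau\ge\varepsilon$:
   - Complete every context of size at most $k$ independently $R$ times. At the current context $c'$, the next unassigned agent $i$ draws $z$ with probability proportional to $(nq)^{n\hat v_X(c'\cup\{i\mapsto z\})/\tau}$.
   - After all completions are drawn, add them to $X$.
3. If some $x\in X$ has $\ell(x)+Kb(x)\ge\mathrm{UB}_X$, return the first such $x$.

If a linear program is unbounded, the algorithm returns the zero action. This cannot happen when a consistent function exists.

**Theorem 5.1** (Optimism without the Graph, proof in Appendix B)**.** *Suppose that a consistent function exists.*

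*(i) Algorithm 1 always returns a joint action $x$ such that every consistent $f$ satisfies*

$$\max_af(a)\le\ell(x)+Kb(x). \tag{6}$$

*(ii) Suppose that some consistent function has a CG of treewidth at most $w$. With probability at least $1-\delta$, the algorithm stops at a level $k\le(p+1)(w+1)$. Its time and number of queries are then at most $(nq)^{O(p(w+1))}$ times a polynomial in $\log(2/\varepsilon)$, $\log(2/\delta)$ and the bit length of the endpoints.*

*Proof Sketch.* Suppose that the final test fails. Then every listed action has an interval that is narrow relative to its distance from the upper bound. We show that the list determines $f$ to finer and finer accuracy.

*Step 1: Values.* If the list is accurate on the $2\tau$-optimal actions, then (4) approximates $v$ there.

*Step 2: Sampling.* The sampled completions then dominate the ideal rollouts of Definition 4.2, up to a factor $3nq$.

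*Step 3: Halving.* By Theorem 4.3, an error that is small on the new samples is small on all $\tau$-optimal actions. This lets us replace $\tau$ by $\tau/2$.

*Step 4: Termination.* The accuracy cannot be better than the smallest interval width, which gives a contradiction. □

*Remark 5.2.* Some polynomial factor in (6) is necessary, even when the CG has no edges. Let $q=2$, and let $f(x)$ be the fraction of coordinates on which $x$ agrees with a uniformly random target. Answer with $[\frac12-\rho,\frac12+\rho]$ whenever this interval contains $f(x)$. By Hoeffding's inequality, a planner with $m$ queries, counting its output, sees only this answer with probability at least $1-2me^{-2n\rho^2}$. Then (6) requires $K\ge1/(4\rho)$. Polynomially many queries therefore force $K=\Omega(\sqrt{n/\log n})$.

### 5.2 REGRET GUARANTEE

We use Algorithm 1 as the greedy step of least-squares value iteration. Write $\psi_h^i=\psi(s_h^i,a_h^i)$, and let $\tilde r_h^i$ be the reward observed at step $h$ of episode $i$. The radius $\beta$ and the rounding are specified in Appendix C.

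**Algorithm 2** Value Iteration with an Unknown CG

For $t=1,\dots,T$:

1. Set $V_{H+1}^t=0$. For $h=H,\dots,1$:
   - Compute $\Lambda=\mathbf I+\sum_{i<t}\psi_h^i(\psi_h^i)^\top$ and $\hat\theta=\Lambda^{-1}\sum_{i<t}\psi_h^i\big(\tilde r_h^i+V_{h+1}^t(s_{h+1}^i)\big)$.
   - Give $(s,a)$ the rounded interval $\langle\psi(s,a),\hat\theta\rangle\pm\beta\|\psi(s,a)\|_{\Lambda^{-1}}$.
   - Draw a fresh random seed. Let $\pi_h^t(s)$ be the output $x$ of Algorithm 1 on the intervals at $s$, with this seed.
   - Let $V_h^t(s)$ be $\ell(x)+Kb(x)$, clipped to $[0,(H-h+1)/H]$.
2. Execute $\pi^t$.

The functions $\pi_h^t$ and $V_h^t$ are evaluated only at states that are stored or visited.

**Theorem 5.3** (Regret and Running Time, proof in Appendix C)**.** *Under Assumption 3.2, with probability at least $1-\delta$, Algorithm 2 satisfies*

$$\mathrm{Reg}(T)=\tilde O\big(M^2Hd^{3/2}\sqrt T\big)$$

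*and runs in time*

$$(nq)^{O(p(w+1))}\cdot\mathrm{poly}\big(d,H,T,\log L,\log|\mathcal S|,\log(1/\delta)\big).$$

*For $H=1$, the regret is $\tilde O(M^2d\sqrt T)$. Here $\tilde O$ hides logarithms of $d$, $H$, $T$, $L$ and $1/\delta$.*

The treewidth affects only the running time. The dependence on $T$ is optimal up to logarithms, because two-armed bandits are a special case. Substituting the tabular features gives the following.

**Corollary 5.4.** *Let $p=2$, and suppose that Assumption 3.2(a) holds. Without knowing the CGs or $w$, Algorithm 2 has regret $\tilde O(n^7q^3|\mathcal S|^{3/2}H\sqrt T)$. In a coordination polymatrix game its regret is $\tilde O(n^6q^2\sqrt T)$. For fixed $w$, its time is polynomial in $n,q,|\mathcal S|,H,T$ and $\log(1/\delta)$. These bounds hold with probability at least $1-\delta$.*

The model of Amin et al. [2011] is the case $H=1$ in which the state is a vector of discrete variables. If each potential involves at most $p$ state and action variables, take $\psi$ to be the rescaled indicators of all assignments to at most $p$ variables. Theorem 5.3 then removes the need to know their interaction graph, and replaces $T^{2/3}$ by $\sqrt T$.

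## 6 CONCLUSION

For the episodic problems of Assumption 3.2, a CG of bounded treewidth permits polynomial-time learning with $\sqrt T$ regret, even when it is unknown and changes with the state. Its compatible ADG guarantees that small interventions explore all near-optimal behavior, and the learner never has to construct that ADG.

Three questions remain open. The first is whether the time can be reduced to $q^{O(w)}\mathrm{poly}(n)$ for pairwise CGs. The second is the best factor $K$. The third concerns policy-dependent graphs when only deterministic policies are assumed to have sparse CGs, a case that Proposition 3.3 does not cover.

## A PROOF OF INTERPOLATION

Let $G$ be a CG of $f$ with treewidth at most $w$.

**Lemma A.1.** *Let $D\subseteq\mathcal N$. Suppose that two contexts assign every agent of $\partial D$ and have the same restriction to $D\cup\partial D$. Then each unassigned agent of $D$ has the same losses under both, and their rollouts agree on $D$.*

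*Proof.* Every clique meeting $D$ lies in $D\cup\partial D$. Hence $f=f_1(a_{D\cup\partial D})+f_2(a_{\mathcal N\setminus D})$. For a context $c$ that assigns $\partial D$, the two terms are maximized separately:

$$v(c)=v_1(c|_{D\cup\partial D})+v_2(c|_{\mathcal N\setminus D}).$$

Assigning an agent of $D$ leaves the second term unchanged. Its losses therefore depend only on $c|_{D\cup\partial D}$. Now use induction over the agents of $D$ in visiting order. Each has the same losses and the same $\xi_i$ in both rollouts, so it chooses the same action. □

This lemma holds for any visiting order, and it is the only property of rollouts used in this appendix. We may therefore relabel the agents.

We use the elimination characterization of treewidth [Rose et al., 1976, Bodlaender, 1998]. Let $D_j$ be the component containing $j$ in the subgraph induced by $\{j,\dots,n\}$, and let $N(j)=\partial D_j\subseteq[j-1]$. The vertices can be labeled so that $|N(j)|\le w$ for all $j$. These sets $N(j)$ are the parent sets of a compatible ADG in the sense of Ding et al.

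**Lemma A.2.** *The function $f^*-f$ is a nonnegative combination of indicators $\mathbf 1_c$ with $|c|\le w+1$.*

*Proof.* We have $f^*-f(a)=\sum_j\big(v(a_{[j-1]})-v(a_{[j]})\big)$. The $j$-th term is a loss of agent $j$, so it is nonnegative. By Lemma A.1 with $D=D_j$, it depends only on $a_{N(j)}$ and $a_j$. □

**Proof of Theorem 4.3.** Fix $a$, $\tau$ and $\xi$, and write $y[W]=y^\tau(a_W)$. For $J\subseteq\mathcal N$, put $N(J)=\bigcup_{j\in J}N(j)$ and

$$\nabla_Jg(W)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\,g\big(y[W\cup N(J)\cup I]\big).$$

We prove by induction on $p'\ge0$ that, for all $g\in\mathcal F_{p'}$, all $W\subseteq\mathcal N$ and all $0\le m\le n$,

$$g\big(y[W\cup[m]]\big)=\sum_{J\subseteq[m],\ |J|\le p'}\nabla_Jg(W). \tag{7}$$

*Base case.* For $p'=0$, the function $g$ is constant and both sides equal that constant.

*Inductive step.* Fix $j\le m$ and let $W'=W\cup N(j)$. For $U\subseteq[j-1]$, compare $y[W'\cup U\cup\{j\}]$ with $y[W'\cup U]$.

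First, their restrictions to $D_j$ do not depend on $U$. This follows from Lemma A.1, since $\partial D_j\subseteq W'$ and $U\cap D_j=\varnothing$. Call these restrictions $x^+$ and $x^-$.

Second, they agree outside $D_j$. On $N(j)$ both equal $a$. The set $\mathcal N\setminus(D_j\cup N(j))$ has its boundary inside $N(j)$, so Lemma A.1 applies to it.

Define

$$g_j(x)=g(x^+,x_{\mathcal N\setminus D_j})-g(x^-,x_{\mathcal N\setminus D_j}).$$

Terms of $g$ that involve no agent of $D_j$ cancel. Every other term involves at most $p'-1$ agents outside $D_j$. Thus $g_j\in\mathcal F_{p'-1}$. The two observations give

$$g_j(y[W'\cup U])=g(y[W'\cup U\cup\{j\}])-g(y[W'\cup U])\qquad\text{for all }U\subseteq[j-1]. \tag{8}$$

For $I\subseteq J\subseteq[j-1]$, we have $N(J)\cup I\subseteq[j-1]$. Hence (8) implies $\nabla_Jg_j(W')=\nabla_{J\cup\{j\}}g(W)$. Use (8) with $U=[j-1]$, and then the induction hypothesis for $g_j$:

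$$g(y[W\cup[j]])-g(y[W\cup[j-1]])=g_j(y[W'\cup[j-1]])=\sum_{J\subseteq[j-1],\ |J|\le p'-1}\nabla_{J\cup\{j\}}g(W).$$

Sum over $j\le m$ and add $g(y[W])=\nabla_\varnothing g(W)$. Each nonempty set of size at most $p'$ appears once, indexed by its largest element. This proves (7).

Finally take $p'=p$, $W=\varnothing$ and $m=n$. The left side of (7) is $g(a)$. The right side has $\sum_{|J|\le p}2^{|J|}=M$ signed terms. Each fixes a set $N(J)\cup I$ of at most $p(w+1)$ agents. □

## B PROOF OF THE PLANNING GUARANTEE

Every consistent $f$ satisfies

$$\mathrm{lo}(\alpha)\le\sum_x\alpha_xf(x)\le\mathrm{up}(\alpha),\qquad\mathrm{up}(\alpha)-\mathrm{lo}(\alpha)=\sum_x|\alpha_x|b(x). \tag{9}$$

Define the extrapolation error of a list $X\supseteq\mathcal B_p$ by

$$e_X(a)=\min\Big\{\sum_x|\alpha_x|b(x):\Phi\alpha=\phi(a)\Big\}=\max\big\{g(a):g\in\mathcal F_p,\ |g|\le b\text{ on }X\big\}. \tag{10}$$

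The equality is linear programming duality. Enlarging $X$ cannot increase $e_X$ or $\mathrm{UB}_X$.

In Definition B.1 and Lemmas B.2–B.4, $f$ is a consistent function with a CG $G$ of treewidth at most $w$, and $k=(p+1)(w+1)\le n$. For a context $c$, let $f^c(a)$ be the value of $f$ after overwriting $a$ with $c$. Then $G$ is a CG of $f^c$, and $\max f^c=v(c)$.

**Definition B.1.** The list $X$ is *$\tau$-accurate* if $e_X(a)\le\max\{\Delta(a),\tau\}/M$ for every $a$.

**Lemma B.2.** *For every context $c$, $\hat v_X(c)\le v(c)$. If $X$ is $\tau$-accurate and $v(c)\ge f^*-2\tau$, then $\hat v_X(c)\ge v(c)-2\tau/M$.*

*Proof.* Let $(\mu,\alpha)$ be feasible in (4). On functions of any fixed set of at most $p$ agents, $\mu$ is the expectation under a probability distribution. Under that distribution, the agents assigned by $c$ play as in $c$. Hence $\mu(f)=\mu(f^c)$. Lemma A.2 for $f^c$ gives $\mu(f^c)\le v(c)$, and (9) gives $\mathrm{lo}(\alpha)\le\mu(f)$.

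For the second claim, let $a$ be a best extension of $c$, so $\Delta(a)\le2\tau$. Take $\mu$ to be evaluation at $a$, and let $\alpha$ attain $e_X(a)$. By (9), $\mathrm{lo}(\alpha)\ge f(a)-e_X(a)\ge v(c)-2\tau/M$. □

**Lemma B.3.** *If $X$ is $\tau$-accurate, then $\mathrm{UB}_X\le f^*+\tau$.*

*Proof.* Take $U_m$ and $\sigma_m$ from Theorem 4.3. For a context $c$, let $\mathcal I(c)$ be the set of $m$ for which $c$ assigns exactly the agents of $U_m$. Let $\gamma^c\in\mathbb R^X$ attain $e_X(y^0(c))$. Set

$$\alpha^c=\sum_{m\in\mathcal I(c)}\sigma_m\gamma^c,\qquad\zeta_c^0=\sum_{m\in\mathcal I(c)}\Big(\sigma_mf(y^0(c))+\frac{f^*-v(c)+\tau}{M}\Big).$$

Since $\Delta(y^0(c))=f^*-v(c)$, accuracy and (9) give $\mathrm{up}(\alpha^c)\le\zeta_c^0$. Applying (3) to each coordinate of $\phi$ gives $\sum_c\mathbf 1_c(a)\Phi\alpha^c=\phi(a)$. Applying (3) to $f$ gives

$$f^*+\tau-\sum_c\zeta_c^0\mathbf 1_c(a)=\frac1M\sum_{m=1}^M\big(v(a_{U_m})-f(a)\big). \tag{11}$$

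For each $m$,

$$v(a_{U_m})-f(a)=\sum_{c\text{ on }U_m}\mathbf 1_c(a)\big(v(c)-f^c(a)\big).$$

By Lemma A.2 for $f^c$, this is a nonnegative combination of indicators of contexts of size at most $|U_m|+w+1\le k$. So (11) equals $\sum_c\zeta_c^1\mathbf 1_c(a)$ for some $\zeta_c^1\ge0$. Then $\zeta_c=\zeta_c^0+\zeta_c^1$ and $\zeta=f^*+\tau$ are feasible in (5). □

**Lemma B.4.** *Let $X$ be $\tau$-accurate, and let $v(c)\ge f^*-\tau$. Let $\hat y$ be a completion of $c$ drawn by Algorithm 1 at scale $\tau$. For every $y\in\mathcal A$,*

$$\Pr[\hat y=y]\ge\frac{\Pr[y^\tau(c)=y]}{3nq}.$$

*Proof.* Assume that the right side is positive. Consider one step along $y$, with current context $c'$ and next agent $i$. Put $Z=(nq)^{n/\tau}$.

The losses along $y$ total at most $\tau$, so $v(c'\cup\{i\mapsto y_i\})\ge f^*-2\tau$. Apply the lower bound of Lemma B.2 to $y_i$, and its upper bound to all actions. The algorithm chooses $y_i$ with probability at least

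$$Z^{-2\tau/M}\,\frac{Z^{-\lambda(y_i)}}{\sum_zZ^{-\lambda(z)}}. \tag{12}$$

In the denominator, actions with $\lambda(z)>\tau/n$ contribute at most $q/(nq)=1/n$. The other actions contribute at least $1$, since some action has zero loss. Thus (12) is at least $(nq)^{-2n/M}(1+1/n)^{-1}$ times the probability in Definition 4.2.

There are at most $n$ steps, and $2n^2\le M$. The product of these factors is therefore at least $1/(\mathrm e\,nq)$, where $\mathrm e=2.718\ldots$ □

Each probability in (12) is at least $(nq)^{-3}$. The constant $3$ in the lemma therefore leaves room to compute the sampling probabilities with additive error $(nq)^{-7}$.

**Proof of Theorem 5.1.**

*Correctness.* Let $f$ be any consistent function. It is a linear function of $\phi$. For a feasible point of (5), inequality (9) gives

$$f(a)=\sum_c\mathbf 1_c(a)\sum_x\alpha_x^cf(x)\le\sum_c\mathbf 1_c(a)\zeta_c=\zeta .$$

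So (5) is bounded and $f^*\le\mathrm{UB}_X$. Hence an action that passes the test satisfies (6).

Program (4) is feasible because $\mathcal B_p\subseteq X$. It is bounded because $\mathrm{lo}(\alpha)\le\mu(f)$ and $\mathrm{SA}_k$ is bounded.

At level $n$, the list is all of $\mathcal A$. For each full context $c$, let $\alpha^c$ be the unit vector at $c$ and let $\zeta_c=\max_xu(x)$. Set the variables of all other contexts to zero. This shows that $\mathrm{UB}_X\le\max_xu(x)$, so the test passes. Part (i) follows.

*The sampling event.* Now let $f$ be a consistent function with a CG of treewidth at most $w$. If $(p+1)(w+1)>n$, the claim about the stopping level is already proved. Otherwise consider level $k=(p+1)(w+1)$. For $g\in\mathcal F_p$, define

$$E_{g,\tau}=\Big\{y:\ \Delta(y)\le2\tau,\ \ |g(y)|>\frac{\tau}{4M^2}\Big\}.$$

Call scale $\tau$ *bad* if it starts with a $\tau$-accurate list and there are $g$ and $c$ such that:

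- $|c|\le k$ and $v(c)\ge f^*-\tau$;
- $\Pr[y^\tau(c)\in E_{g,\tau}]\ge1/(8M)$;
- none of the $R$ completions of $c$ lies in $E_{g,\tau}$.

Let $d_0=|\mathcal B_p|$. The sets $\{g>0\}$ with $g\in\mathcal F_p$ have VC dimension at most $d_0$. By the lemma of Sauer [1972], there are at most $(q^n+1)^{d_0}\le q^{2nd_0}$ of them. Since $\mathcal F_p$ contains the constants, each $E_{g,\tau}$ is determined by two such sets. There are at most $q^{2n}$ contexts.

Condition on the earlier scales. By Lemma B.4 and a union bound, scale $\tau$ is bad with probability at most

$$q^{6nd_0}\exp\Big(-\frac{R}{24Mnq}\Big)\le\frac{\delta}{\log_2(2/\varepsilon)}.$$

There are at most $\log_2(2/\varepsilon)$ scales. So with probability at least $1-\delta$, none is bad.

Assume that none is bad, and suppose for contradiction that the test fails at this level. Let $\mathrm{UB}$ be the final upper bound. Since $\ell\ge f-b$ and $K-1\ge12M^2$, every $x$ in the final list satisfies

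$$12M^2\,b(x)<\mathrm{UB}-f(x). \tag{13}$$

We show that each scale $\tau$ starts with a $\tau$-accurate list and ends with a $(\tau/2)$-accurate one.

*Base case.* Apply Theorem 4.3 to the zero objective and the empty graph, with tolerance zero. All its rollouts lie in $\mathcal B_p$, so $e_{\mathcal B_p}(a)\le M\max_{x\in\mathcal B_p}b(x)$. Since $\mathrm{UB}\le1$ and $f\ge0$, (13) bounds this by $1/(12M)$. The initial list is $1$-accurate.

*Inductive step.* Let $X$ be $\tau$-accurate, and let $X'$ be the list after scale $\tau$. Lemma B.3 gives $\mathrm{UB}\le f^*+\tau$. By (13), every $x\in X'$ with $\Delta(x)\le2\tau$ has $b(x)<\tau/(4M^2)$.

Take $g\in\mathcal F_p$ with $|g|\le b$ on $X'$. Then $E_{g,\tau}$ contains no point of $X'$. Take $a$ with $\Delta(a)\le\tau$, and let $c=a_{U_m}$, so that $v(c)\ge f^*-\tau$. Since the scale is not bad, $\Pr[y^\tau(c)\in E_{g,\tau}]<1/(8M)$.

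By (2), this rollout always has $\Delta\le2\tau$. By (10) and the accuracy of $X$, it always has $|g|\le2\tau/M$. Take the expectation of (3) over $\xi$:

$$|g(a)|\le M\Big(\frac{\tau}{4M^2}+\frac1{8M}\cdot\frac{2\tau}{M}\Big)=\frac{\tau}{2M}.$$

Thus $e_{X'}(a)\le\tau/(2M)$ when $\Delta(a)\le\tau$. When $\Delta(a)>\tau$, we have $e_{X'}(a)\le e_X(a)\le\Delta(a)/M$. Hence $X'$ is $(\tau/2)$-accurate.

*Contradiction.* The final list is $\tau'$-accurate for some $\tau'<\varepsilon$. At a maximizer of $f$, its extrapolation error is below $\varepsilon$. But the constant function $\varepsilon$ is feasible in the maximum in (10). So the test passes.

*Running time.* Each level up to $k$ has $(nq)^{O(k)}$ contexts and at most $\log_2(2/\varepsilon)$ scales. Each context is completed $R$ times per scale, and a completion solves at most $nq$ linear programs. Since $M$ and $d_0$ are $(nq)^{O(p)}$, the stated bound follows. □

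## C PROOF OF THE REGRET GUARANTEE

We use two results of Abbasi-Yadkori et al. [2011, Theorem 2 and Lemma 11]. Let $\psi_1,\psi_2,\dots\in\mathbb R^d$ be predictable, with norms at most $L$. Let the responses lie in $[0,1]$ and have conditional means $\langle\psi_i,\theta\rangle$, where $\|\theta\|_2\le1$. Put $\Lambda_t=\mathbf I+\sum_{i<t}\psi_i\psi_i^\top$, and let $\hat\theta_t$ be the corresponding ridge estimate. With probability at least $1-\delta'$, for all $t\le T$,

$$\|\hat\theta_t-\theta\|_{\Lambda_t}\le1+\sqrt{d\ln(1+TL^2)+2\ln(1/\delta')}. \tag{14}$$

Moreover, it always holds that

$$\sum_{t\le T}\min\{1,\|\psi_t\|^2_{\Lambda_t^{-1}}\}\le2d\ln(1+TL^2). \tag{15}$$

**Parameters of Algorithm 2.** Round each entry of $\hat\theta$ and $\Lambda^{-1}$ to the nearest multiple of $(TLd)^{-2}$, obtaining $\bar\theta$ and $\bar\Sigma$. All entries have magnitude at most $TL$. So the pair $(\bar\theta,\bar\Sigma)$ takes at most $\Gamma=(3(TLd)^3)^{2d^2}$ values.

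Let $\beta$ be the right side of (14), rounded up, with $\delta'=\delta/(4HT\Gamma)$. Then $\beta=\tilde O(d)$. For $H=1$, use $\delta'=\delta/4$ instead, so that $\beta=\tilde O(\sqrt d)$.

For $\psi=\psi(s,a)$, the interval is

$$\langle\psi,\bar\theta\rangle\pm\beta\Big(\sqrt{|\psi^\top\bar\Sigma\psi|}+\frac2T\Big),$$

with endpoints rounded outward to multiples of $1/T$. Algorithm 1 is run with $\varepsilon=1/T$ and failure probability $\delta/(4HT|\mathcal S|)$.

Rounding changes each of $\langle\psi,\hat\theta\rangle$ and $\|\psi\|_{\Lambda^{-1}}$ by at most $1/T$. The interval therefore contains $\langle\psi,\hat\theta\rangle\pm\beta\|\psi\|_{\Lambda^{-1}}$, and its width satisfies

$$1/T\le b\le2\beta\|\psi\|_{\Lambda^{-1}}+8\beta/T. \tag{16}$$

**Proof of Theorem 5.3.**

*Valid intervals.* Condition on all the seeds, which are independent of the noise in rewards and transitions. Algorithm 1 is defined on every input. So for $h<H$, the function $V_{h+1}^t$ is determined by $t$ and a rounded pair $(\bar\theta,\bar\Sigma)$. It lies in a fixed family of at most $T\Gamma$ functions with values in $[0,(H-h)/H]$. For $h=H$, the family consists of the zero function.

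For each $V$ in the family, the responses $\tilde r_h^i+V(s_{h+1}^i)$ lie in $[0,1]$ and have conditional means $Q_h^V(s_h^i,a_h^i)$. Apply (14) and take a union bound over $h$ and $V$. With probability at least $1-\delta/4$, the function

$$f_{t,h,s}=Q_h^{V_{h+1}^t}(s,\cdot)$$

lies in the intervals used at $(t,h,s)$, for all $t$, $h$ and $s$. It takes values in $[0,(H-h+1)/H]$. By Assumption 3.2(a), it has a CG of treewidth at most $w$. It is therefore consistent. We work on this event.

*Optimism.* Theorem 5.1(i) gives $V_h^t(s)\ge\max_af_{t,h,s}(a)$, and clipping preserves this inequality. Backward induction yields $V_h^t\ge V_h^*$. Since $\ell\le f_{t,h,s}$, we also have

$$V_h^t(s)-f_{t,h,s}(\pi_h^t(s))\le\min\{1,Kb(\pi_h^t(s))\}. \tag{17}$$

*Regret.* Let $\chi_h^t=(V_h^t-V_h^{\pi^t})(s_h^t)$ and $\chi_{H+1}^t=0$. The Bellman equation for $\pi^t$ gives

$$\chi_h^t=\big(V_h^t(s_h^t)-f_{t,h,s_h^t}(a_h^t)\big)+\chi_{h+1}^t+\omega_h^t,$$

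where the $\omega_h^t$ are martingale differences bounded by $2$. By Azuma's inequality, their sum is at most $\sqrt{8HT\ln(4/\delta)}$ with probability at least $1-\delta/4$. Optimism gives $\mathrm{Reg}(T)\le\sum_t\chi_1^t$. Combining (15), (16), (17) and Cauchy–Schwarz,

$$\mathrm{Reg}(T)\le2K\beta H\sqrt{2dT\ln(1+TL^2)}+8K\beta H+\sqrt{8HT\ln(4/\delta)}.$$

Substituting $K$ and $\beta$ gives both regret bounds.

*Running time.* The intervals at $(t,h)$, and whether they are valid, are determined before the seed for $(t,h)$ is drawn. Apply Theorem 5.1(ii), with a union bound over all $(t,h,s)$. Except with probability $\delta/4$, every call with valid intervals meets its time bound. There are $O(HT^2)$ calls, and each interval is computable in polynomial time. The three failure probabilities sum to less than $\delta$. □

## D PROOFS OF THE PROPOSITIONS

**Proof of Proposition 3.3.** Fix $(h,s)$. For a graph $G$, let $\mathcal F(G)$ be the linear space of functions with CG $G$. The vector $Q_h^\pi(s,\cdot)$ is a polynomial in the action probabilities of $\pi$. So the set of policies with $Q_h^\pi(s,\cdot)\in\mathcal F(G)$ is either the whole product of simplices or a set of measure zero. There are finitely many graphs. Hence one graph $G$ of treewidth at most $w$ serves all policies.

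For $h=H$ this proves the claim. Otherwise, let $s'$ be a state at step $h+1$ with a joint action that is suboptimal by $\kappa>0$. Changing an optimal policy to that action at $(h+1,s')$ lowers $Q_h(s,\cdot)$ by $\kappa P_h(s'|s,\cdot)$. Thus $P_h(s'|s,\cdot)\in\mathcal F(G)$. The same holds for the one possible remaining state, because the probabilities sum to one. Finally,

$$r_h(s,\cdot)=Q_h^*(s,\cdot)-\sum_{s'}V_{h+1}^*(s')P_h(s'|s,\cdot)\in\mathcal F(G).\qquad\square$$

**Proof of Proposition 4.1.**

(i) Fix one of the two games, and let $\nu$ be the expected number of rounds with $a_1\ne a_2$. Each such round has regret at least $1/4$. The games differ only on these rounds, where the means differ by $\eta$ and lie in $[1/4,1/2]$. So the relative entropy between the two laws of the history is at most $16\eta^2\nu/3$.

Correct identification makes their total variation distance at least $1/2$. By Pinsker's inequality, the relative entropy is at least $1/2$. Hence $\nu\ge3/(32\eta^2)$, which gives the claim.

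(ii) We reduce from one-in-three satisfiability without negations, which is NP-complete [Garey and Johnson, 1979]. Write a pairwise function as $\theta_0+\sum_i\theta_ia_i+\sum_{i<j}\theta_{ij}a_ia_j$. Its smallest CG has the edges with $\theta_{ij}\ne0$. Identify a joint action with the set of agents playing $1$.

Give each variable $x$ four agents $x_1,\dots,x_4$. Prescribe the following values:

- $0$ on the empty set and on all singletons;
- $1$ on the pairs $\{x_2,x_3\}$ and $\{x_4,x_1\}$;
- $0$ on all other pairs, except the pairs $\{x_1,x_2\}$ and $\{x_3,x_4\}$, which are left unspecified;
- $3$ on $\{x_1,x_2,x_3,x_4\}$;
- $1$ on $\{x_1,x_2,y_1,y_2,z_1,z_2\}$, for each clause $\{x,y,z\}$.

The fourth condition says that $\theta_{x_1x_2}+\theta_{x_3x_4}=1$. The CG is thus a forest exactly when every $\theta_{x_1x_2}$ is $0$ or $1$. The fifth says that $\theta_{x_1x_2}+\theta_{y_1y_2}+\theta_{z_1z_2}=1$. A function with a forest CG therefore takes the prescribed values exactly when the instance is satisfiable. □
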